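# When Mismatching Needs Exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Would a platform that wants more trade, or more social surplus, ever turn away a willing buyer? Li (2026) shows that it need not in a duopoly with zero marginal cost and i.i.d. log-concave valuations, and asks whether this survives dependence. Keeping the restriction to symmetric matchings and symmetric pure-strategy equilibria, I give jointly log-concave counterexamples. At zero cost, maximizing trade can require exclusion, and forbidding it can multiply the number of unserved consumers by an arbitrarily large factor. At any positive cost, there is a market in which no matching without exclusion improves on showing all products, while exclusion combined with mismatching raises consumer surplus, social surplus, and trade together. With i.i.d. log-concave valuations on $[0,\bar v]$, the social optimum never excludes at any cost below $\bar v$. The social-surplus question with dependence and exactly zero cost remains open.

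## 1 Introduction

Suppose a platform knows what each consumer would pay for two products and decides which of them she sees. It can push prices down in two ways. It can *mismatch* a consumer by showing her only her second choice, or it can *exclude* her. Mismatching keeps the sale and exclusion gives it up, so a platform that values transactions would seem to need only mismatching.

Li (2026, Theorem 3) proves this for trade quantity and social surplus when marginal cost is zero and valuations are i.i.d. and log-concave. That paper leaves open whether joint log-concavity is enough. Like Li, I study symmetric matchings and symmetric pure-strategy equilibria unless stated otherwise.

An example shows what dependence changes. Measure valuations and prices net of a positive marginal cost, and let the density be proportional to $e^{-5(v_1+v_2)}$ on a triangle whose upper edge is $v_1+v_2=2$. When all products are shown, each firm charges 1 and sells one unit, and nobody can afford both products.

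Now aim for a price $1-\Delta$. A firm refrains from a small price increase only if its sales are at most its price times its density of marginal customers. In this market the density of consumers whose value equals the price is about $1+0.89\Delta$. A monopolist could therefore be held to sales of only $1-0.11\Delta$.

In duopoly, some consumers can now afford both products. Mismatching keeps all of the monopolist's marginal customers and adds those who are nearly indifferent between the products, whose density is $\Delta/4$. Sustainable sales rise to $1+0.14\Delta$. But $1+\Delta$ consumers wish to buy from each firm, so the lower price holds only if most of the difference is turned away. It turns out that without exclusion the price cannot fall at all.

The paper establishes three results, all under log-concavity.

1. At every marginal cost, including zero, trade maximization can require exclusion. The optimum can serve a share arbitrarily close to one while every outcome without exclusion serves less than 99.6% (Theorem 1). This answers the trade half of Li's question in the original model.
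2. At every positive marginal cost, there is a market in which matchings without exclusion obtain none of the attainable gain in consumer surplus, social surplus, or trade (Theorem 2). They therefore guarantee no positive fraction of that gain.
3. With i.i.d. valuations on $[0,\bar v]$, no social optimum excludes, at any marginal cost below $\bar v$ (Theorem 3). Positive cost alone thus does not account for Theorem 2.

Exclusion without mismatching never raises trade or social surplus (Proposition 1). In the market of Theorem 2, neither instrument raises these objectives alone, but the two together do.

**Related literature.** The closest work is Li (2026), which supplies the model, the maximal mismatching rule, and the open question. Proposition 1 extends that paper's monopoly Proposition 4 to duopoly. Theorem 3 extends its Theorem 3(a) and borrows ideas identified in Section 3. Lee and Li (2026) prove a no-exclusion result for consumer-optimal search design, again under i.i.d. log-concave valuations. That steering consumers to worse matches can lower prices also appears in Hagiu and Jullien (2011) and Armstrong and Zhou (2022). My examples use the boundary between local monopoly and competition familiar from Salop (1979). Chen and Riordan (2008) show that negative dependence can reverse the usual comparison between monopoly and duopoly prices.

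## 2 Dependent Valuations

### 2.1 Environment

Two firms with marginal cost $c\ge0$ sell to a continuum of unit-demand consumers. A market is *admissible* if gross valuations have a symmetric, log-concave density that is continuously differentiable and positive on the interior of a compact convex support in $\mathbb R_+^2$, and some valuations exceed $c$. The case $c=0$ is exactly the model of Li (2026, Section 3.1).

From now on, valuations and prices are net of $c$. Net valuations have measure $\mu$, density $f$, and support $V\subseteq[-c,\infty)^2$. Their marginal density is $g$, and $S(v)=\int_v^\infty g$. Total mass is normalized as convenient. Symmetry and log-concavity make $f$ nonincreasing in $|v_1-v_2|$ when $v_1+v_2$ is fixed.

The platform commits to a *matching*, which gives each type a possibly random set of displayed products. Firms then set nonnegative uniform prices. Each consumer buys her best displayed product or nothing.

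An *outcome* is a symmetric matching with a symmetric pure-strategy equilibrium $(p,p)$. An equilibrium *excludes* if a positive mass of consumers value some product above its price but buy nothing. The first step of Li's two-step construction never excludes. Optimal outcomes exist because prices can be bounded, matchings are weak-* compact, and demand and welfare are jointly continuous.

**Tolerances.** Write $x=\max_i v_i$ and $y=\min_i v_i$. Sets described by $x$ and $y$ are measured within the half-plane $v_1>v_2$. By symmetry, this gives quantities per firm. Let $D$ be a firm's sales, and let $A(p)=\mu\{x\ge p\}$ be its sales without exclusion.

A buyer's *tolerance* is the largest unilateral price increase she would accept. A consumer with $y<p\le x$ is *captive*, and her tolerance is $x-p$. If $y\ge p$, her tolerance is $x-y$ when she sees both products, $y-p$ when she sees only her second choice, and $x-p$ when she sees only her favorite.

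Let $L(t)$ be the mass of a firm's buyers with tolerance below $t$. No price increase is profitable if and only if
$$
(p+t)L(t)\ge tD\qquad\text{for all }t>0. \tag{1}
$$

Li's *maximal mismatching* hides products valued below $p$ and shows only the second choice when $0<y-p<x-y$. It serves every willing buyer and minimizes each tolerance. Hence every matching has $L\le L_p$, where
$$
\begin{aligned}
L_p(t)&=\mu\{y<p\le x<p+t\}+\mu\{p\le y<p+t\}+\mu\{y\ge p+t,\ x-y<t\}\\
&=S(p)-S(p+t)-\mu\{p\le y<x<p+t\}+\mu\{y\ge p+t,\ x-y<t\}.
\end{aligned}\tag{2}
$$
Define
$$
I(p)=\int_p^\infty f(v,v)\,dv,\qquad \bar D(p)=\inf_{t>0}\frac{p+t}{t}L_p(t).
$$

**Lemma 1.** *(a) If products valued below $p$ are hidden and $D\ge pI(p)$, no price cut is profitable. (b) Every outcome at price $p$ has $D\le\bar D(p)$. If $\bar D(p)\ge pI(p)$, some outcome attains this bound.*

*Proof.* Part (a) is Li's price-cut argument. A cut of $t$ attracts only consumers with $y\ge p$ and $x-y\le t$. Since $f(y+d,y)\le f(y+d/2,y+d/2)$, their mass is at most $tI(p)$. Moreover, $(p-t)(D+tI(p))\le pD$.

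The bound in (b) follows from (1). Letting $t\to\infty$ gives $\bar D(p)\le A(p)$. Start from maximal mismatching and retain the mass $\bar D(p)$ of buyers with the lowest tolerances. Then $L=\min\{L_p,\bar D(p)\}$ satisfies (1), and (a) rules out cuts. ∎

**Full matching.** Let $F(q,r)$ be demand at own price $q$ and rival price $r$ when everyone sees both products. It is log-concave in $q$ (Prékopa, 1973). Profit is therefore single-peaked, with a unique, continuous, positive best response $b(r)$. The benchmark price $p^*$ is the smallest fixed point of $b$. Let $\ell(p)$ be minus the right derivative of $F(\cdot,p)$ at $p$. Then
$$
b(p)>p\quad\text{and}\quad p\ell(p)\le A(p)\qquad\text{for }p<p^*. \tag{3}
$$

### 2.2 Exclusion Alone Cannot Raise Trade or Social Surplus

**Proposition 1.** *In any admissible market, an outcome in which every buyer purchases her favorite product has weakly lower trade and social surplus than full matching at $p^*$.*

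Without mismatching, sales cannot exceed $p\ell(p)$. Appendix A.1 shows that this quantity is at most benchmark sales at every price below $p^*$.

### 2.3 Maximizing Trade Can Require Exclusion

**Theorem 1 (Trade-Optimal Exclusion).** *For every $c\ge0$ and $\varepsilon>0$, there is an admissible market with $(p^*,p^*)\in\operatorname{int}V$ in which some outcome serves a share at least $1-\varepsilon$ of consumers, while every outcome without exclusion serves a share below $0.996$.*

The market is a Hotelling line with a common quality shock:
$$
v_1=u+z,\qquad v_2=u-z,\qquad z\sim U[-3,3],\qquad \Pr(u\le a+s)=s^3\quad(0\le s\le1), \tag{4}
$$
where $u$ and $z$ are independent and $a\in[3.05,3.06]$. Its density is proportional to $(v_1+v_2-2a)^2$ on a rectangle in $\mathbb R_+^2$. Already at $a=3.05$, the optimum serves more than 99.72% of consumers, so every trade-optimal outcome excludes.

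At price 2, everyone is willing to buy and mismatching deters small price increases. A large increase aimed at captives remains barely profitable, and a little exclusion removes that temptation.

A slightly higher target price makes the temptation worse. It puts the second choice out of reach for some consumers, turning the most price-sensitive buyers into captives with high tolerances. Without exclusion, the price must rise above 3.5. Appendix A.2 gives the proof.

### 2.4 Any Improvement Can Require Exclusion

**Theorem 2 (No Gain without Exclusion).** *Fix any $c>0$.*

*(a) There is an admissible market in which some outcome strictly raises consumer surplus, social surplus, and trade above full matching, while no pure-strategy equilibrium without exclusion raises any of them. The latter holds even for asymmetric matchings and prices.*

*(b) For every $\varepsilon>0$, there is an admissible market with $(p^*,p^*)\in\operatorname{int}V$ in which, for each of the three objectives, outcomes without exclusion obtain less than a fraction $\varepsilon$ of the maximal gain over full matching.*

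In part (a), $(p^*,p^*)$ lies on the boundary of $V$. Part (b) shows that Li's interiority condition does not restore a positive guarantee.

*Proof.* Let $\lambda=1-(\ln21)/20$ and $R=(\ln 21)/\lambda\approx3.59$. Take
$$
f(v)=\tfrac14e^{5(2-v_1-v_2)}\quad\text{on}\quad V=\{v:\ 0\le5(2-v_1-v_2)\le\ln21-\lambda(\max_i v_i-1)\}.
$$
This triangle has vertices $(1+R,1-R)$, $(1-R,1+R)$, and $(x_0,x_0)$, where $x_0=1-(\ln21)/(10-\lambda)\approx0.67$. Net valuations exceed $-3$, so the market is admissible at $c=3$. Rescaling money gives any $c>0$.

For $v\le1+R$, define
$$
\tilde g(v)=\frac{21e^{-\lambda(v-1)}-1}{20},\qquad \tilde S(v)=\int_v^{1+R}\tilde g .
$$
Integrating $f$ over vertical sections gives $g\le\tilde g$ and $S\le\tilde S$, with equality for $v\ge x_0$. In particular,
$$
S(1)=g(1)=1,\qquad -g'(1)=\beta:=21\lambda/20\in(0.89,0.9).
$$
By log-concavity, $qS(q)$ is single-peaked with unique maximizer 1. At prices $(1,1)$, almost nobody can afford both products, so each firm earns this maximal profit under full matching. Thus $(1,1)$ is an equilibrium.

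**Step 1: Without exclusion, no price is below 1.** The function $\Pi(q)=q\tilde S(q)$ satisfies $\Pi'(1)=0$ and
$$
\Pi'''(q)=\beta e^{-\lambda(q-1)}(3-\lambda q)>0\qquad(q\le3).
$$
Consequently,
$$
\Pi(1+\delta)>\Pi(1-\delta)\qquad(0<\delta\le2). \tag{5}
$$

Suppose an equilibrium without exclusion has $p_1=1-\delta\le p_2$ with $\delta>0$. A consumer with $v_1>1+\delta$ has $v_2<1-\delta\le p_2$. She buys something, so she sees product 1, and she would still buy it at $1+\delta$. Deviating to that price earns at least $\Pi(1+\delta)$. Equilibrium profit is at most $\Pi(1-\delta)$, contradicting (5).

Hence both prices are at least 1, and $p^*=1$. Every purchase at such prices also occurs under full matching, at a weakly lower price. None of the three objectives can rise.

**Step 2: An improvement with exclusion.** Let $p=1-\Delta$ with $\Delta>0$ small. The triangle $\{y\ge p,\ x+y\le2\}$ lies in $V$, and $1/4\le f\le e^{10\Delta}/4$ there.

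In the second line of (2), the subtracted set has area at most $t^2/2$. The added set has area
$$
\int_0^t(\Delta-t-d/2)_+\,dd\ge\Delta t-\tfrac54t^2 .
$$
Also $S(p)-S(p+t)\ge g(p)t+g'(p)t^2/2$, because $g$ is convex on $[x_0,\infty)$. Therefore
$$
L_p(t)\ge t(C_0-C_1t),\qquad C_0=g(p)+\frac\Delta4,\qquad C_1=-\frac{g'(p)}2+\frac5{16}+\frac{e^{10\Delta}}8 .
$$
As $\Delta\to0$, we have $C_0\to1$ and $C_1\to\beta/2+7/16<0.89$. Thus $C_0>1.1\,C_1$ for small $\Delta$.

Set target sales at $D=pC_0$, and let $M=A(p)-D$. Up to terms of order $\Delta^2$,
$$
A(p)=1+\Delta,\qquad D=1+(\beta-\tfrac34)\Delta,\qquad M=(\tfrac74-\beta)\Delta>0 .
$$
Start from maximal mismatching and exclude the mass $M$ of consumers per firm with $x$ immediately above $1.1$. They are captives, with values $1.1+O(\Delta)$. There are three kinds of deviation.

- For $p<p+t\le1.1$, exclusion leaves $L(t)$ unchanged, and
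$$(p+t)L(t)-tD\ge t^2[C_0-(p+t)C_1]>0.$$
- Prices above $1.1$ earn at most $1.1\,S(1.1)<1$, while $pD\to1$.
- Price cuts are unprofitable by Lemma 1(a), since $I(p)=O(\Delta)$.

So $(p,p)$ is an equilibrium for small $\Delta$.

Trade rises because $\beta>3/4$. Mismatching affects a mass $O(\Delta^2)$, and newly willing buyers have values $1-O(\Delta)$. Social surplus per firm therefore changes by
$$
\bigl[1-1.1(\tfrac74-\beta)\bigr]\Delta+O(\Delta^2),
$$
and the bracket exceeds $0.05$. Profit falls, since $pD\le pS(p)<1$, so consumer surplus rises too. This proves (a).

**Step 3: An interior benchmark.** Fix $\Delta$ as in Step 2 and lower marginal cost from $3$ to $3-\eta$. Keep the old coordinates, so that a price $q$ now earns margin $q+\eta$.

Against rival price 1, full-matching demand near $q=1$ is $S(q)-O((1-q)^2)$. Marginal profit at $q=1$ is thus $-\eta$. Hence $b(1)<1$, and $p^*<1$.

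For each $\delta_0>0$, inequality (5) holds with a uniform gap on $[\delta_0,2]$. The argument of Step 1 then shows that every outcome without exclusion has price at least $1-o(1)$ as $\eta\to0$. This applies to full matching, so $(p^*,p^*)$ is interior and tends to $(1,1)$. It also shows that the maximal gains without exclusion tend to zero.

Repeat Step 2 with $D=(p+\eta)C_0$. The condition $C_0>(1.1+\eta)C_1$ and the other strict inequalities hold for small $\eta$. The three gains converge to their positive values in Step 2. Rescaling money proves (b). ∎

## 3 Independent Valuations

Theorem 2 departs from Li's social-surplus theorem in two ways: valuations are dependent and cost is positive. The second departure needs separate treatment. Li's proof uses the inequality $S(p)\ge e^{-pg(p)/S(p)}$, which can fail when net valuations are negative. The conclusion nevertheless survives.

**Theorem 3 (Independence at Any Cost).** *In an admissible market, suppose gross valuations are i.i.d. with support $[0,\bar v]$, and $0\le c<\bar v$. Then no social-surplus-maximizing outcome excludes.*

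Given an outcome that excludes, raise the price slightly and move each assignment to a type with slightly higher valuations. This loosens the incentive constraints enough to serve additional captives and to readmit some excluded consumers. The value of those purchases exceeds the value lost.

The change of types and the form of the resulting inequality come from Li's proof. Appendix B uses them to build a feasible improvement directly, which removes the need for finite relaxations and multipliers. It then proves the inequality without a lower bound on $S(p)$.

## 4 Discussion and Conclusion

**Outside options.** Theorem 2 uses positive cost only to let a second choice have negative net value. Every consumer in the example values her favorite above cost. The same market arises at zero cost when a competitive fringe, as in Li (2026, Section 4), offers every consumer a fixed positive payoff.

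**The remaining case.** The market in Theorem 2 is rescaled with $c$, so letting $c\to0$ yields no counterexample at $c=0$. I have not determined whether a social optimum can require exclusion when valuations are dependent, jointly log-concave, and nonnegative net of cost.

**Conclusion.** Joint log-concavity ensures that exclusion alone cannot raise trade or social surplus. It does not ensure that a platform which mismatches can do without exclusion. For trade, this fails at every marginal cost. For social surplus, it fails at every positive marginal cost, where forbidding exclusion can forfeit the entire gain from matching.

## Appendix

Appendix A proves Proposition 1 and Theorem 1. Appendix B proves Theorem 3 and ends with the distributional lemma it needs.

## A Dependent Valuations

### A.1 Exclusion without Mismatching

*Proof of Proposition 1.* It suffices to show $D\le A(p^*)$, since full matching gives the consumers with the highest values their favorite products. This is immediate if $p\ge p^*$. If $p=0$, then (1) forces $D=0$.

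Let $0<p<p^*$. Each buyer's tolerance is at least her full-matching tolerance. Hence $L(t)\le F(p,p)-F(p+t,p)$, and (1) gives $D\le p\ell(p)$.

Write $v_1=u+z$ and $v_2=u-z$. Under full matching at prices $q\ge r$, firm 1 sells when $z\ge\max\{q-u,(q-r)/2\}$. Raising its price by $t$ loses, at each $u$, an interval of nonnegative values of $z$. If the rival charges $q$ instead of $r$, that interval starts weakly closer to zero and is weakly longer. Since $f$ is nonincreasing in $z\ge0$,
$$
\ell(q)\ge-\partial_q^+F(q,r)\ge\ell(r)\frac{F(q,r)}{F(r,r)},
$$
where the second inequality is log-concavity. For $r\le q\le b(r)$ we have $qF(q,r)\ge rF(r,r)$, and so $q\ell(q)\ge r\ell(r)$.

Set $p_0=p$ and $p_{n+1}=\min\{b(p_n),(p_n+p^*)/2\}$. By (3) and continuity of $b$, this sequence increases to $p^*$. Thus
$$
D\le p\ell(p)\le p_n\ell(p_n)\le A(p_n)\to A(p^*).\qquad∎
$$

### A.2 Trade-Optimal Exclusion

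*Proof of Theorem 1.* Use market (4) with total mass 6, so that $z$ has density one. For $p\le a+1$,
$$
A(p)=3-\mathbb E(p-u)_+=3-\tfrac14(p-a)_+^4 .
$$

Consider a deviation from $p$ to $q=2(a+w)-p>p$, where $w\in[0,1]$. The captives who remain have
$$
z\ge\max\{u-p,q-u\}=u-p+2(a+w-u)_+ .
$$
Since $\mathbb Eu=a+3/4$, their mass is at least
$$
U(p,w)=p+\tfrac94-a-\tfrac12w^4,
$$
with equality if $a+1-p\le3$ and $q-a\le3$. An outcome without exclusion serves every captive, so it requires
$$
E(p,w):=[2(a+w)-p]\,U(p,w)-pA(p)\le0. \tag{6}
$$

**Step 1: Choosing $a$.** Define
$$
\xi(a)=\max_{w\in[0,1]}E(2,w)=\max_{w\in[0,1]}2(a-1+w)\left(\tfrac{17}4-a-\tfrac12w^4\right)-6 .
$$
This is continuous and strictly decreasing on $[3.05,3.06]$. Taking $w=0.6$ gives $\xi(3.05)\ge0.01656$.

For an upper bound, use the tangent inequality $w^4/2\ge0.432w-0.1944$ and maximize the resulting quadratic in $w$:
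$$
\xi(3.05)\le\frac{2.28^2}{0.864}-6=\frac1{60},\qquad \xi(3.06)\le\frac{2.27432^2}{0.864}-6<0 .
$$
So $\xi$ has a root $a^*\in(3.05,3.06)$. Take $a\in[3.05,a^*)$. Then $0<\xi\le1/60$, and $\xi\to0$ as $a\uparrow a^*$.

**Step 2: Almost everyone can be served at price 2.** Under maximal mismatching, a consumer with $0<z\le u-2$ has tolerance $\min\{2z,u-2-z\}$. Hence
$$
L_2(t)\ge\mathbb E\min\{3t/2,\ u-2\}.
$$
For $t\le1$, this is at least $\min\{3t/2,1\}\ge3t/(2+t)$. For $1\le t\le1.4$, it is at least $3/2-\mathbb E(3.5-u)_+>1.48>3t/(2+t)$.

For $t\ge1.4$, we have $3t/2>u-2$, so only captives remain at $q=2+t$.

- If $q\le2a-2$, their mass is $U(2,0)$. Profit is at most $2(a-1)(17/4-a)<6$.
- If $q=2(a+w)-2$ with $w\in[0,0.95]$, their mass is $U(2,w)$. Profit is at most $6+\xi$, and here $t>2$.
- At higher prices, their mass is at most $U(2,0.95)<0.8$, and it vanishes above $a+4$. Profit is below 6.

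Deviation profit equals $(2+t)(3-L_2(t))$, so these bounds give $\bar D(2)\ge3-\xi/2$. Since $I(2)=1/2$, Lemma 1(b) supplies an outcome serving a share at least $1-\xi/6$. This share is at least $359/360$ and tends to one as $a\uparrow a^*$.

**Step 3: Every outcome with $p\le a+0.47$ excludes.**

If $p<2$, the first line of (2) gives $L_p(t)\le3t/2$ for small $t$. Thus $D\le3p/2<3=A(p)$.

If $2\le p\le2.45$, let $w^*$ attain $\xi$. For $w\le1/2$,
$$
\tfrac12\partial_wE(2,w)=\tfrac{17}4-a-\tfrac12w^4-2w^3(a-1+w)\ge1.19-\tfrac1{32}-0.64>0,
$$
so $w^*>1/2$. It follows that
$$
\partial_pE(p,w^*)=3a+2w^*+\tfrac12(w^*)^4-\tfrac{21}4-2p>0
$$
on this range. Hence $E(p,w^*)\ge\xi>0$, violating (6).

If $2.45\le p\le a+0.47$, write $p=a+s$ with $s\in[-0.61,0.47]$, and take $w=5/6$. At fixed $s$, the derivative of $E$ in $a$ is $U-A<0$. Evaluating at $a=3.06$ gives
$$
E\ge0.315-0.2822\,s-s^2+\tfrac14(3.06+s)s_+^4 .
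$$
On $[-0.61,0]$, the right side is concave and positive at both endpoints. On $[0,0.47]$, it is decreasing and ends above $0.004$. Again (6) fails.

Every outcome without exclusion therefore leaves a share greater than $0.47^4/12>0.004$ unserved.

Finally, full matching does not exclude, so $p^*>a+0.47$. For $p=a+s$ with $0<s<1$, we have $\ell(p)=(1+s^3)/2$. Thus $p\ell(p)>3\ge A(p)$ for $s$ near one, and (3) gives $p^*<a+1$. Hence $(p^*,p^*)$ is interior. ∎

## B Independent Valuations

### B.1 Social-Optimal Matching

Normalize total mass to one. Write $G=1-S$ and $m=S/g$. Log-concavity makes $S$ log-concave and $m$ nonincreasing (Bagnoli and Bergstrom, 2005). Independence gives
$$
A=S(1-S/2),\qquad I(p)=\int_p^\infty g^2\ge\tfrac12g(p)S(p),\qquad \ell=gG+I,
$$
where the inequality uses $g(v)\ge S(v)/m(p)$ for $v\ge p$. The first-order condition $A(p^*)=p^*\ell(p^*)$ then implies $p^*\le m(p^*)$. Following Li, define
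$$
\Gamma(p)=\sup_{q>p}\frac q{q-p}\,[qS(q)-pS(p)].
$$

**Lemma 2.** *Suppose $0<p<\hat p\le m(\hat p)$ and $A(\hat p)\le p[g(p)+I(p)]$. Then*
$$
\Gamma(p)<m(p)A(\hat p)+\min\Bigl\{0,\ \int_p^{\hat p}vg(v)\,dv-\hat pG(\hat p)S(\hat p)\Bigr\}.
$$

*Proof of Theorem 3.*

**Step 1: Ignore price cuts.** Maximize social surplus subject only to (1). A maximizer exists by the compactness argument in Section 2.1. Take any maximizer. Hide products valued below its price $p$, and replace favorite-only displays by both products when both are affordable. This changes no purchase and raises no tolerance.

Comparison with full matching gives $0<p\le p^*$ and $D\ge A(p^*)$. If the maximizer does not exclude, then $D=A(p)\ge p\ell(p)\ge pI(p)$, so it is an outcome by Lemma 1(a). The relaxed and true maxima then coincide. It therefore suffices to show that no relaxed maximizer excludes.

Suppose one does. Define $\hat p\in(p,p^*]$ by $A(\hat p)=D$. Then $\hat p\le m(\hat p)$. Letting $t\to0$ in (1) and (2) gives $D\le p[g(p)+I(p)]$. Thus Lemma 2 applies.

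**Step 2: Raise the price.** Let $p'=p+h$ and $\theta=S(p')/S(p)$. For $v\ge p$ in the support, define $\Phi(v)$ by $S(\Phi(v))=\theta S(v)$. Then $\Phi(p)=p'$, and
$$
\partial_v\Phi=\frac{m(\Phi)}{m(v)}\in[0,1],\qquad \partial_h\Phi=\frac{m(\Phi)}{m(p')}\in[0,1].
$$

The population that can afford both products at $p'$ is the image under $\Phi$ of the corresponding population at $p$, scaled by $\theta^2$. For captives only the higher value matters. Their density at $p'$ is
$$
G(p')g(x)=\theta G(p)g(x)+(1-\theta)g(x),\qquad x\ge p'.
$$
The first term is the image of the old captives, again scaled by $\theta^2$. Give all these copies their original assignments, and serve all the additional captives in the second term.

Fix a deviation $q=p'+t$. The slack $qL(t)-tD$ in (1) is additive across groups of buyers.

- Copies have weakly lower tolerances than their originals. In terms of the original $L$ and $D$, their slack is at least $\theta^2[qL(t)-tD]\ge\theta^2hD\,t/q$, by (1).
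- The additional captives contribute $(1-\theta)[p'S(p')-qS(q)]\ge-(1-\theta)\Gamma(p')\,t/q$.
- An excluded copy who is readmitted to her favorite product alone contributes $p'$ if $x<q$, and $-t$ otherwise. Either amount is at least $-x\,t/q$.

We can therefore preserve (1) while readmitting copies of total value
$$
Z=\theta^2hD-(1-\theta)\Gamma(p').
$$
The maximand defining $\Gamma(p)$ equals $q[S(p)-q\bar g]$, where $\bar g$ is the average density on $[p,q]$. This shows that $\Gamma$ is continuous at $p$. Hence $Z/h\to D-\Gamma(p)/m(p)$, which is positive by Lemma 2. For small $h$, $Z$ is positive and enough excluded copies are available.

**Step 3: Compare surplus.** Let $\nu$ be the measure of purchase values among a firm's original buyers. New surplus per firm is
$$
W(h)=\theta^2\int\Phi\,d\nu+(1-\theta)\int_{p'}^\infty vg\,dv+Z .
$$
Its right derivative at zero satisfies
$$
m(p)W'(0)=-\int[2v-m(v)]\,d\nu+\int_p^\infty vg\,dv+m(p)D-\Gamma(p).
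$$
The function $2v-m(v)$ is increasing. The measure $\nu$ has mass $A(\hat p)$, and each purchase value is at most $x$, whose density per firm is $gG$. Therefore
$$
\int[2v-m(v)]\,d\nu\le\int_{\hat p}^\infty[2v-m(v)]gG\,dv=\int_{\hat p}^\infty vg\,dv+\hat pG(\hat p)S(\hat p),
$$
using $(2v-m)gG=vg-(vGS)'$. Lemma 2 now gives $W'(0)>0$, a contradiction. ∎

### B.2 The Distributional Inequality

*Proof of Lemma 2.* Set
$$
r=\frac p{m(p)},\quad \rho=\frac{\hat p}{m(p)},\quad s=S(p),\quad \sigma=\frac{S(\hat p)}s=e^{-k},\quad \gamma=\frac{\Gamma(p)}{s\,m(p)},\quad d=\frac{A(\hat p)}s=\sigma-\frac{s\sigma^2}2 .
$$
We have $0<r<\rho\le1$. On $[p,\hat p]$, the hazard rate lies between $1/m(p)$ and $1/\hat p$. Hence $\rho-r\le k\le1-r/\rho\le1-r$. It follows that $\sigma\ge e^{r-1}$ and
$$
d\ge\alpha(r):=e^{r-1}-\tfrac12e^{2r-2}.
$$
Here $0\le\alpha'\le1/4$, $\alpha(0)>1/4$, and $\alpha(1/6)>1/3$.

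Let $\varphi=(1-\sigma)/k\in[1-1/e,1]$. Log-concavity gives $\int_p^{\hat p}S\ge(\hat p-p)s\varphi$. Integrating by parts,
$$
\frac{m(p)A(\hat p)+\int_p^{\hat p}vg\,dv-\hat pG(\hat p)S(\hat p)}{s\,m(p)}\ge K(\rho),
$$
where $K$ is the affine function
$$
K(w)=r+(w-r)\varphi+(1-2w)d .
$$
It suffices to show $\gamma<\min\{d,K(\rho)\}$.

**Three bounds on $\gamma$.** Write $T=S(p+t\,m(p))/s\le e^{-t}$. Then $\gamma$ is the supremum over $t>0$ of
$$
\psi(t,T)=\frac{r+t}t[(r+t)T-r]=tT+(2T-1)r-\frac{(1-T)r^2}t ,
$$
which increases in each argument. Bounds (i) and (ii) come from Claims B.1 and B.2 of Li (2026). Their proofs are included for completeness.

*(i) $\gamma\le1/e-0.21r$.* The expression $\psi(t,e^{-t})+0.21r$ is a concave quadratic in $r$. If $2e^{-t}\le0.79$, it is at most $te^{-t}\le1/e$. Otherwise, its maximum over $r$ is
$$
\frac{0.79^2\,t}4+\frac{1.21^2\,t}{4(e^t-1)} .
$$
This is convex in $t$. It tends to $1.21^2/4<1/e$ at zero and equals $te^{-t}$ where $2e^{-t}=0.79$.

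*(ii) If $I(p)\ge sg(p)$, then $\gamma\le1/4$.* The function $J(T)=g(S^{-1}(sT))/g(p)$ is concave, because $(\ln g)'$ is nonincreasing. It satisfies $J(1)=1$ and $\int_0^1J\ge1$. Hence $J(1/2)\ge1$ and $J(T)\ge\min\{2T,1\}$. Also $t=\int_T^1 1/J$ when $T>0$.

If $T\ge1/2$, then $t\le1-T$, so $\psi\le(r+1-T)(T-r)\le1/4$. If $0<T\le1/2$, then $t\le\frac12+\frac12\ln\frac1{2T}\le\frac1{4T}$, so $\psi\le tT\le1/4$. If $T=0$, then $\psi<0$.

*(iii) If $r\ge1/3$, then $\gamma<\chi(r):=1+r-2e^{r-1}$.* The function $\chi$ is concave, with
$$
\chi(0)>0.264,\qquad\chi(\tfrac16)>0.297,\qquad\chi(\tfrac13)>0.306,\qquad\chi(\tfrac23)>0.233 .
$$
It exceeds the line in (i) at $1/3$ and $2/3$, and hence between them.

For $r\ge2/3$, put $q=r+t$. Then
$$
\psi(t,e^{-t})\le q-q^2+\tfrac12q^2(q-r).
$$
The derivative of the right side is convex in $q$ and negative at $q=r$ and $q=1$. On $[r,1]$, the right side is therefore at most $r(1-r)$. Beyond $q=1$, both $q/(q-r)$ and $qe^{r-q}-r$ decrease, so the same bound on $\psi$ holds. Finally, $r(1-r)<\chi(r)$ follows from $e^{r-1}<r+(1-r)^2/2$.

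**Three cases.**

- *Case A: $r\le1/3$ and $I(p)\ge sg(p)$.* Then $\gamma\le1/4$.
- *Case B: $r\le1/3$ and $I(p)<sg(p)$.* The hypothesis of the lemma gives $\alpha(r)\le d<r(1+s)\le2r$. Since $\alpha(r)-2r$ decreases and is positive at $1/6$, we have $r>1/6$. By (i), $\gamma<1/3$. Solving $\sigma-s\sigma^2/2<r(1+s)$ for $s$ also gives
$$
\sigma-d=\frac{s\sigma^2}2>(\sigma-r)\frac{\sigma^2}{2r+\sigma^2}\ge\frac{e^{-2/3}-1/3}{1+e}>0.048, \tag{7}
$$
where we used $\sigma^2\ge e^{2r-2}\ge2r/e$.
- *Case C: $r>1/3$.* Then $\gamma<\min\{1/3,\chi(r)\}$.

In every case, $\gamma<\alpha(r)\le d\le K(0)$. Also $K(1/2)=\varphi/2+r(1-\varphi)$ exceeds $1/4$, and exceeds $1/3$ when $r>1/6$. So $\gamma<K(1/2)$, which settles $\rho\le1/2$.

Otherwise $1/2<\rho\le r+k\le1$, and it remains to check $K(r+k)$. Put $\delta=1-r-k\in[0,1/2)$. Since $\sigma=e^{r-1+\delta}$ and $(1-\delta)e^\delta\le1-\delta^2/2$,
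$$
\begin{aligned}
K(r+k)&=1+r-2(1-\delta)\sigma+(1-2\delta)(\sigma-d)\\
&\ge\chi(r)+e^{r-1}\delta^2+(1-2\delta)(\sigma-d).
\end{aligned}
$$
In Cases A and C, this is at least $\chi(r)>\gamma$. In Case B, (7) makes it at least
$$
0.297+0.43\delta^2+0.048(1-2\delta)>0.339>\gamma.\qquad∎
$$

## References

Armstrong, M., and J. Zhou (2022). "Consumer Information and the Limits to Competition." *American Economic Review* 112, 534–577.

Bagnoli, M., and T. Bergstrom (2005). "Log-Concave Probability and Its Applications." *Economic Theory* 26, 445–469.

Chen, Y., and M. H. Riordan (2008). "Price-Increasing Competition." *RAND Journal of Economics* 39, 1042–1058.

Hagiu, A., and B. Jullien (2011). "Why Do Intermediaries Divert Search?" *RAND Journal of Economics* 42, 337–362.

Lee, J., and W. Li (2026). "Buyer-Optimal Search and Oligopoly Pricing." arXiv:2612.31792.

Li, W. (2026). "How to Mismatch Consumers." arXiv:2611.29502.

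Prékopa, A. (1973). "On Logarithmic Concave Measures and Functions." *Acta Scientiarum Mathematicarum* 34, 335–343.

Salop, S. C. (1979). "Monopolistic Competition with Outside Goods." *Bell Journal of Economics* 10, 141–156.
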